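# A short proof of convergence for constrained discounted continuous-time Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo and Zhang (2014) showed that the optimal values and optimal policies of a convergent sequence of constrained discounted continuous-time Markov decision processes (MDP) converge to those of the limit model. We give a short proof of this convergence for denumerable states and unbounded rates and costs. We assume a common drift condition for a weight that bounds the costs, and convergence of the data, including the drift and initial mean of the weight. The limit model is assumed to have compact action sets and continuous data, and to satisfy a second drift condition and the Slater condition. The proof writes the cost of a stationary policy as a sum over finite paths and applies Fatou's lemma. The only result on Markov processes that it imports is Kolmogorov's forward equation.

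*Keywords:* Constrained continuous-time Markov decision processes; Unbounded transition rates; Convergence; Finite approximation

## 1. Introduction

A constrained MDP with infinitely many states is usually solved by truncation, so one needs to know that optimal values and policies survive a passage to the limit. For discrete time, see Altman (1999), Alvarez-Mena and Hernández-Lerma (2002) and Saldi (2019). For continuous time without constraints, see Prieto-Rumeau and Hernández-Lerma (2012) and Blok and Spieksma (2015). The constrained discounted case is due to Guo and Zhang (2014), and Zhang and Xiong (2019) treat constrained average costs.

Guo and Zhang rewrite each problem as a program over occupation measures, following Guo and Piunovskiy (2011), and then study the limits of these measures. An indirect route is also available. One can transform the rates by the weight and reduce to discrete time (Feinberg, 2004; Guo, Piunovskiy, & Zhang, 2017), after which a discrete-time convergence theorem is still needed.

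The argument here is the following. Under a stationary policy, the discounted occupation time of a state is a sum of nonnegative path weights, each a continuous function of finitely many entries of the model. Fatou's lemma therefore gives lower semicontinuity for every nonnegative cost. If $w$ is the weight and $\alpha$ the discount rate, the particular cost $h=\alpha w-Qw$ has a telescoping total. A multiple $Ch$ dominates any given cost $c$, and Fatou's lemma applied to $Ch\pm c$ gives continuity. No tightness argument or limit in the balance equations is needed, nor any optimality equation, duality or discrete-time theorem.

The ingredients have clear precedents.

- The path series and its minimality go back to Feller (1940). Its kernel is that of Feinberg's reduction and of the $\alpha$-jump chain of Spieksma (2015).
- Obtaining a stationary policy from an occupation measure is standard; see Guo and Piunovskiy (2011).
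- The second drift condition, and its role in Dynkin's formula, come from Spieksma (2015), Blok and Spieksma (2015) and Guo et al. (2017). Blok and Spieksma use it to obtain continuity of discounted costs in a parameter, which is the closest precedent for Lemma 5.3.
- The $\pm$ use of Fatou's lemma is the usual proof of generalized dominated convergence (Pratt, 1960).
- Mixing with a Slater policy is the customary last step, as in Altman (1999) and Alvarez-Mena and Hernández-Lerma (2002).

The contribution is their combination into a short, self-contained proof.

The text of Guo and Zhang (2014) available to us stops within their Section 2. We prove the conclusions announced in their abstract and introduction, for their model, but we could not compare our hypotheses line by line with those in their Section 3. We therefore use hypotheses weak enough to include the standard forms of the growth conditions (Proposition 3.1). We also show that three conditions on the weight cannot be deleted (Example 4.1). Their numerical example and its error bound are not treated.

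Section 2 describes the models and Section 3 states the results. Section 4 gives the application to finite-state approximation. Section 5 contains three lemmas, Section 6 the proofs of the main results, and Section 7 a conclusion.

## 2. The models

**Notation.** Put $\overline{\mathbb N}=\{1,2,\dots\}\cup\{\infty\}$. The space $\mathcal P(X)$ of Borel probability measures on $X$ carries the weak topology. Measures on states are row vectors and functions are column vectors, so that $\gamma f=\sum_i\gamma(i)f(i)$.

Fix a discount rate $\alpha>0$ and consider the models

$$\mathcal M_n=\{S_n,\ (A_n(i)),\ q_n(\cdot|i,a),\ c_n^0,\ (c_n^l,d_n^l,\ 1\le l\le p),\ \gamma_n\},\qquad n\in\overline{\mathbb N}.$$

The state spaces satisfy $S_n\uparrow S_\infty=\{0,1,\dots\}$. The action sets $A_n(i)\subseteq A_\infty(i)$ are nonempty Borel subsets of a Polish space. The costs $c_n^l$ and rates $q_n$ are measurable in $a$, the $d_n^l$ are real numbers, and $\gamma_n\in\mathcal P(S_n)$. The rates are conservative and stable:

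$$q_n(j|i,a)\ge0\ \ (j\ne i),\qquad \sum_{j\in S_n}q_n(j|i,a)=0,\qquad q_n^*(i):=\sup_{a\in A_n(i)}|q_n(i|i,a)|<\infty .$$

For $f\ge0$ write $Q_nf(i,a)=\sum_{j\in S_n}q_n(j|i,a)f(j)$. Limits in $n$ involving given states are taken over those $n$ for which the states lie in $S_n$.

A randomized Markov policy $\pi\in\Pi_n$ is a family $\pi_t(\cdot|i)\in\mathcal P(A_n(i))$, measurable in $t\ge0$. The policies that do not depend on $t$ form the class $\Pi_n^s$ of stationary policies. Writing $\pi_t$ in place of an action means integration against $\pi_t(\cdot|i)$. For $\sigma\in\Pi_n^s$, let $Q_n(\sigma)$ be the matrix $[q_n(j|i,\sigma)]$ and $c_n^l(\sigma)$ the vector $(c_n^l(i,\sigma))$.

Let $p_t(j)$ be the probability that the minimal process with rates $q_n(\cdot|\cdot,\pi_t)$ and initial law $\gamma_n$ is in state $j$ at time $t$. Then $\sum_jp_t(j)\le1$, and the forward equation holds:

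$$p_t(j)+\int_0^tp_s(j)\,|q_n(j|j,\pi_s)|\,ds=\gamma_n(j)+\int_0^t\sum_{i\ne j}p_s(i)\,q_n(j|i,\pi_s)\,ds. \tag{2.1}$$

This is true for all measurable, conservative, stable rates; see Feinberg, Mandava, and Shiryaev (2014, Theorem 2.2 and Corollary 4.2).

The expected discounted costs are

$$V_n^l(\pi)=\int_0^\infty e^{-\alpha t}\sum_{j\in S_n}p_t(j)\,c_n^l(j,\pi_t)\,dt,\qquad 0\le l\le p.$$

The feasible set and the optimal value are

$$U_n=\{\pi\in\Pi_n:\ V_n^l(\pi)\le d_n^l,\ 1\le l\le p\},\qquad V_n^*=\inf_{\pi\in U_n}V_n^0(\pi).$$

A policy in $U_n$ that attains $V_n^*$ is *optimal*. The next assumption makes all the $V_n^l(\pi)$ finite, as Lemma 5.2 shows.

**Assumption 2.1.** There are a function $\omega\ge1$ on $S_\infty$ with $\omega(i)\to\infty$, and constants $0<\rho<\alpha$, $b\ge0$ and $M>0$, such that for all $n\in\overline{\mathbb N}$, $i\in S_n$, $a\in A_n(i)$ and $0\le l\le p$,

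$$Q_n\omega(i,a)\le\rho\,\omega(i)+b,\qquad |c_n^l(i,a)|\le M\omega(i),\qquad \gamma_n\omega<\infty .$$

The bound $q_n^*\le L\omega$ in Assumption 2.1(b) of Guo and Zhang (2014) is not needed.

**Definition 2.1.** Policies $\sigma_n\in\Pi_n^s$ *converge* to $\sigma\in\Pi_\infty^s$ if $\sigma_n(\cdot|i)\to\sigma(\cdot|i)$ in $\mathcal P(A_\infty(i))$ for every $i$. An *accumulation point* is the limit of a subsequence.

## 3. Main results

**Assumption 3.1** (the limit model).

(a) Each $A_\infty(i)$ is compact.

(b) The functions $q_\infty(j|i,\cdot)$ and $c_\infty^l(i,\cdot)$ are continuous.

(c) The functions $Q_\infty\omega(i,\cdot)$ are continuous.

(d) There are a function $W\ge1$ and a constant $\kappa>0$ such that $Q_\infty W(i,a)\le\kappa W(i)$ for all $i,a$, and $q_\infty^*$ is bounded on $\{W\le r\omega\}$ for every $r>0$.

The constant $\kappa$ may exceed $\alpha$, and $\gamma_\infty W$ may be infinite.

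**Assumption 3.2** (convergence). For all $i,j,l$, as $n\to\infty$:

(a) $\operatorname{dist}(a,A_n(i))\to0$ for every $a\in A_\infty(i)$;

(b) $\sup_{a\in A_n(i)}|q_n(j|i,a)-q_\infty(j|i,a)|\to0$ and $\sup_{a\in A_n(i)}|c_n^l(i,a)-c_\infty^l(i,a)|\to0$;

(c) $\gamma_n(i)\to\gamma_\infty(i)$ and $d_n^l\to d_\infty^l$;

(d) $\sup_{a\in A_n(i)}|Q_n\omega(i,a)-Q_\infty\omega(i,a)|\to0$ and $\gamma_n\omega\to\gamma_\infty\omega$.

**Assumption 3.3** (Slater condition). Some $\hat\pi\in\Pi_\infty$ satisfies $V_\infty^l(\hat\pi)<d_\infty^l$ for $1\le l\le p$.

**Theorem 3.1.** *Under Assumptions 2.1 and 3.1–3.3, the following hold.*

(a) *$U_n\neq\emptyset$ for all large $n$, and $V_n^*\to V_\infty^*\in\mathbb R$.*

(b) *Let $\sigma_n\in\Pi_n^s$ be optimal for $\mathcal M_n$ for all large $n$ or, more generally, feasible with $V_n^0(\sigma_n)-V_n^*\to0$. Then $\{\sigma_n\}$ has an accumulation point, and all its accumulation points are optimal for $\mathcal M_\infty$.*

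(c) *$\mathcal M_\infty$ has an optimal stationary policy. So does every $\mathcal M_n$ that has $U_n\ne\emptyset$ and satisfies Assumption 3.1 with $n$ in place of $\infty$.*

Assumptions 3.1(c), 3.1(d) and 3.2(d) control the growth at infinity. The next result relates them to the usual conditions.

**Proposition 3.1.** *Suppose that Assumptions 2.1, 3.1(a,b) and 3.2(a–c) hold. Let $\kappa,b',M'$ denote positive constants.*

(a) *Suppose that $W\ge0$ satisfies $W(i)/\omega(i)\to\infty$ and $Q_nW\le\kappa W+b'$ for all $n\in\overline{\mathbb N}$. Suppose also that either $\sup_n\gamma_nW<\infty$ or $\gamma_n\omega\to\gamma_\infty\omega$. Then Assumptions 3.1 and 3.2 hold. Typical choices are $W=\omega^2$ and $W=\omega^\delta$ with $\delta>1$.*

(b) *Suppose that $|c_n^l(i,a)|\le v(i)$ for all $n,l,i,a$, where $v(i)/\omega(i)\to0$, and that $\sup_n\gamma_n\omega<\infty$. Then Assumptions 2.1, 3.1 and 3.2 hold with another weight in place of $\omega$.*

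(c) *If $W\ge0$ satisfies $Q_\infty W\le\kappa W+b'$ and $q_\infty^*\omega\le M'W$, then Assumption 3.1(d) holds.*

**Remark 3.1.** Assumption 3.1(d) is the denumerable form of Condition 3.1 in Guo et al. (2017), who also note the implication in Proposition 3.1(c). The existence statement in Theorem 3.1(c) is known and is included because it follows at once from the proof.

## 4. Finite-state approximation and examples

Given $\mathcal M_\infty$, put $S_n=\{0,\dots,n\}$ and keep the same costs and constraint constants. Choose nonempty compact sets $A_n(i)\subseteq A_\infty(i)$ satisfying Assumption 3.2(a), for instance $A_\infty(i)$ itself or a finite $1/n$-net in it. Redirect the mass outside $S_n$ according to arbitrary $\nu_n(\cdot|i),\nu_n'\in\mathcal P(S_n)$:

$$q_n(j|i,a)=q_\infty(j|i,a)+\nu_n(j|i)\sum_{k>n}q_\infty(k|i,a),\qquad \gamma_n(j)=\gamma_\infty(j)+\nu_n'(j)\sum_{k>n}\gamma_\infty(k).$$

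**Corollary 4.1.** *Let $\mathcal M_\infty$ satisfy Assumption 2.1 with $\omega$ nondecreasing, and Assumptions 3.1 and 3.3. Then these finite-state models have optimal stationary policies for all large $n$. Every accumulation point of such policies is optimal for $\mathcal M_\infty$, and $V_n^*\to V_\infty^*$.*

**Proof.** For $n\ge i$ put $T_n(i,a)=\sum_{k>n}q_\infty(k|i,a)\omega(k)$. By Assumption 3.1(b,c), these functions are continuous in $a$. They decrease to $0$, and the convergence is uniform in $a$ by Dini's theorem. Since $\omega\ge1$ is nondecreasing,

$$0\le q_n(j|i,a)-q_\infty(j|i,a)\le T_n(i,a),\qquad 0\le Q_\infty\omega(i,a)-Q_n\omega(i,a)\le T_n(i,a).$$

Likewise, $\gamma_n(j)-\gamma_\infty(j)$ and $\gamma_\infty\omega-\gamma_n\omega$ lie between $0$ and $\sum_{k>n}\gamma_\infty(k)\omega(k)$. Thus Assumptions 2.1 and 3.2 hold.

The rates $q_n$ are continuous in $a$, because $\sum_{k>n}q_\infty(k|i,a)=-\sum_{k\le n}q_\infty(k|i,a)$. Hence each finite model satisfies Assumption 3.1 with $W=1$, and Theorem 3.1 applies. ∎

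**Example 4.1.** Neither Assumption 3.1(d) nor either half of Assumption 3.2(d) can be deleted. Take $\alpha=1$, $S_n=\{0,\dots,n\}$, a single action, and the vacuous constraint $c_n^1=0$, $d_n^1=1$. Let the objective cost be $c(0)=0$ and $c(i)=2^i$ for $i\ge1$, and put $\omega=1+c$. In each case below, only the named condition fails.

(i) *Assumption 3.1(d).* Start at state $1$. From $i\ge1$, jump to each of $i+1$ and $0$ at rate $2^i$. State $0$ is absorbing, and in $\mathcal M_n$ so is state $n$. Then $Q_nc=0$, so $V_n^*=c(1)=2$ for finite $n$. In $\mathcal M_\infty$, state $i\ge1$ is visited with probability $2^{1-i}$ and has mean holding time $2^{-i-1}$. Hence $V_\infty^*\le\sum_{i\ge1}2^{-i}=1$.

(ii) *Convergence of $Q_n\omega$.* Start at $0$. Let there be no jumps, except one from $0$ to $n$ at rate $2^{-n}$ in $\mathcal M_n$. Then $V_n^*=1/(1+2^{-n})\to1$, while $V_\infty^*=0$.

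(iii) *Convergence of $\gamma_n\omega$.* Let there be no jumps, and take $\gamma_n=(1-2^{-n})\delta_0+2^{-n}\delta_n$ and $\gamma_\infty=\delta_0$. Then $V_n^*=1$, while $V_\infty^*=0$.

## 5. Technical preliminaries

Let $Q=[q(j|i)]$ be a conservative rate matrix on a countable set, and let $\gamma$ be a probability vector. Write $\alpha I-Q=D-R$, where $D$ is diagonal with entries $D(i)=\alpha+|q(i|i)|$ and $R\ge0$ is the off-diagonal part of $Q$. Define

$$P=D^{-1}R,\qquad g=\sum_{k\ge0}\gamma P^kD^{-1}. \tag{5.1}$$

**Lemma 5.1.** *Let $u>0$ satisfy $Qu\le\rho u$ with $\rho<\alpha$, and $\gamma u<\infty$. Put $h=\alpha u-Qu$, so that $h\ge(\alpha-\rho)u$.*

(a) *We have $gh\le\gamma u$.*

(b) *Equality holds if there are $W>0$ and $\kappa$ such that $QW\le\kappa W$ and $D$ is bounded on each set $\{W\le ru\}$, $r>0$.*

**Proof.** Since $D^{-1}h=u-Pu\ge0$, the sequence $P^Nu$ decreases, and

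$$\sum_{k<N}\gamma P^kD^{-1}h=\gamma u-\gamma P^Nu .$$

This gives (a). By dominated convergence, (b) follows once $P^Nu\to0$ pointwise.

We may assume $\kappa\le\alpha$. Otherwise, put $\theta=(\alpha-\rho)/(\kappa-\rho)\in(0,1)$ and $Z=u^{1-\theta}W^\theta$. The weighted arithmetic–geometric mean inequality gives

$$\frac{Z(j)}{Z(i)}\le(1-\theta)\frac{u(j)}{u(i)}+\theta\frac{W(j)}{W(i)},$$

with equality at $j=i$. Multiplying by $q(j|i)$ and summing over $j$ yields $QZ\le((1-\theta)\rho+\theta\kappa)Z=\alpha Z$. Since $\{Z\le ru\}=\{W\le r^{1/\theta}u\}$, we can replace $W$ by $Z$.

Now $QW\le\alpha W$, that is, $PW\le W$. Fix $r>0$. On $\{W\le ru\}$ the function $D$ is bounded, so $u\le C_rD^{-1}h=C_r(u-Pu)$ there, for some constant $C_r\ge0$. Elsewhere $u\le W/r$. Hence $u\le W/r+C_r(u-Pu)$ everywhere, and

$$P^Nu\le W/r+C_r\,(P^Nu-P^{N+1}u).$$

The last difference tends to $0$ because $P^Nu$ converges. Let $N\to\infty$ and then $r\to\infty$. ∎

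From now on Assumption 2.1 is in force. Put $w=\omega+b/\rho$, so that $Q_nw=Q_n\omega\le\rho w$. For $\sigma\in\Pi_n^s$, let $g_n^\sigma$ be the vector (5.1) built from $Q_n(\sigma)$ and $\gamma_n$. Apply Lemma 5.1(b) with $u=1$ and $W=w$, whose sublevel sets are finite, and apply Lemma 5.1(a) with $u=w$. This gives

$$\sum_jg_n^\sigma(j)=\frac1\alpha,\qquad g_n^\sigma w\le\frac{\gamma_nw}{\alpha-\rho}. \tag{5.2}$$

**Lemma 5.2.** *Let $n\in\overline{\mathbb N}$. The following hold for all $0\le l\le p$ simultaneously.*

(a) *For $\pi\in\Pi_n$, the cost $V_n^l(\pi)$ converges absolutely and $|V_n^l(\pi)|\le M\gamma_nw/(\alpha-\rho)$.*

(b) *For $\sigma\in\Pi_n^s$, we have $V_n^l(\sigma)=g_n^\sigma c_n^l(\sigma)$.*

(c) *For $\pi,\pi'\in\Pi_n$ and $\lambda\in[0,1]$, some $\sigma\in\Pi_n^s$ satisfies $V_n^l(\sigma)=(1-\lambda)V_n^l(\pi)+\lambda V_n^l(\pi')$.*

**Proof.** Put $\mu^\pi(j,da)=\int_0^\infty e^{-\alpha t}p_t(j)\pi_t(da|j)\,dt$. Its total mass is at most $1/\alpha$. Multiply (2.1) by $\alpha e^{-\alpha t}$ and integrate over $t$. By Tonelli's theorem, $\mu=\mu^\pi$ satisfies

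$$\int\big(\alpha+|q_n(j|j,a)|\big)\,\mu(j,da)=\gamma_n(j)+\sum_{i\ne j}\int q_n(j|i,a)\,\mu(i,da).$$

The equation and the mass bound also hold for $\mu=(1-\lambda)\mu^\pi+\lambda\mu^{\pi'}$.

Write this measure as $\mu(i,da)=m(i)\sigma(da|i)$ with $\sigma\in\Pi_n^s$, where $\sigma(\cdot|i)$ is arbitrary if $m(i)=0$. With $D$ and $P$ built from $Q_n(\sigma)$, the equation reads $mD=\gamma_n+(mD)P$. Iterating gives $mD\ge\sum_k\gamma_nP^k$, that is, $m\ge g_n^\sigma$. But $m$ has mass at most $1/\alpha$, which by (5.2) is the mass of $g_n^\sigma$. Hence $m=g_n^\sigma$, and

$$(1-\lambda)\mu^\pi(i,da)+\lambda\mu^{\pi'}(i,da)=g_n^\sigma(i)\,\sigma(da|i). \tag{5.3}$$

Taking $\lambda=0$ and using (5.2) gives (a). If $\lambda=0$ and $\pi$ is stationary, we may take $\sigma=\pi$, which gives (b). Integrating $c_n^l$ against (5.3) and using (b) gives (c). ∎

**Lemma 5.3.** *Suppose that Assumptions 2.1, 3.1 and 3.2 hold. If $\sigma_n\in\Pi_n^s$ converges to $\sigma\in\Pi_\infty^s$, then $V_n^l(\sigma_n)\to V_\infty^l(\sigma)$ for $0\le l\le p$. The same is true along subsequences.*

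**Proof.** Put $\sigma_\infty=\sigma$. For $n\in\overline{\mathbb N}$ write

$$g_n=g_n^{\sigma_n},\qquad c_n=c_n^l(\sigma_n),\qquad h_n=\alpha w-Q_n(\sigma_n)w,$$

and let $D_n,P_n$ be the matrices built from $Q_n(\sigma_n)$.

If $f_n$ is one of $q_n(j|i,\cdot)$, $c_n^l(i,\cdot)$ and $Q_n\omega(i,\cdot)$, then

$$\Big|\int f_n\,d\sigma_n(\cdot|i)-\int f_\infty\,d\sigma(\cdot|i)\Big|\le\sup_{A_n(i)}|f_n-f_\infty|+\Big|\int f_\infty\,d\sigma_n(\cdot|i)-\int f_\infty\,d\sigma(\cdot|i)\Big|\to0 .$$

Thus $D_n$, $P_n$, $c_n$ and $h_n$ converge entrywise to $D_\infty$, $P_\infty$, $c_\infty$ and $h_\infty$.

Let $C=M/(\alpha-\rho)$, so that $Ch_n\pm c_n\ge0$. By (5.1),

$$g_n(Ch_n\pm c_n)=\sum_{k\ge0}\ \sum_{i_0,\dots,i_k}\gamma_n(i_0)\,P_n(i_0,i_1)\cdots P_n(i_{k-1},i_k)\,\frac{Ch_n(i_k)\pm c_n(i_k)}{D_n(i_k)},$$

where a path not contained in $S_n$ contributes $0$. Every term is nonnegative and converges to the corresponding term for $n=\infty$. Fatou's lemma gives

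$$\liminf_n\,(Cg_nh_n\pm g_nc_n)\ge Cg_\infty h_\infty\pm g_\infty c_\infty. \tag{5.4}$$

By Lemma 5.1(a) and Assumption 3.2(d), $g_nh_n\le\gamma_nw\to\gamma_\infty w$. By Lemma 5.1(b) and Assumption 3.1(d), $g_\infty h_\infty=\gamma_\infty w$; here we use $w\le(1+b/\rho)\omega$. Therefore (5.4) yields

$$\liminf_n(\pm g_nc_n)\ge\pm g_\infty c_\infty$$

for both signs. Hence $g_nc_n\to g_\infty c_\infty$, which is the claim by Lemma 5.2(b). ∎

## 6. Proofs of the main results

**Proof of Theorem 3.1.** We first show that every $\sigma\in\Pi_\infty^s$ is a limit of policies $\sigma_n\in\Pi_n^s$. For $i\in S_n$, fix a dense sequence in $A_n(i)$. For $a\in A_\infty(i)$, let $\varphi_{n,i}(a)$ be its first term at distance less than $\operatorname{dist}(a,A_n(i))+1/n$ from $a$. This map is Borel, and $\varphi_{n,i}(a)\to a$ by Assumption 3.2(a). Let $\sigma_n(\cdot|i)$ be the image of $\sigma(\cdot|i)$ under $\varphi_{n,i}$. Bounded convergence gives $\sigma_n\to\sigma$.

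Let $\pi\in U_\infty$ and $0<\lambda<1$. By Lemma 5.2(c), some $\sigma\in\Pi_\infty^s$ has costs $(1-\lambda)V_\infty^l(\pi)+\lambda V_\infty^l(\hat\pi)$, so it satisfies all the constraints strictly. Take $\sigma_n\to\sigma$. By Lemma 5.3 and $d_n^l\to d_\infty^l$, we have $\sigma_n\in U_n$ for large $n$, and

$$\limsup_nV_n^*\le(1-\lambda)V_\infty^0(\pi)+\lambda V_\infty^0(\hat\pi).$$

Letting $\lambda\downarrow0$ and taking the infimum over $\pi$ gives

$$\limsup_nV_n^*\le V_\infty^*. \tag{6.1}$$

By Lemma 5.2(a), $V_\infty^*$ is finite, and so is $V_n^*$ for large $n$.

Now let $\{\sigma_n\}$ be any sequence of feasible stationary policies with $V_n^0(\sigma_n)-V_n^*\to0$. Such sequences exist by Lemma 5.2(c) with $\lambda=0$. Each $\mathcal P(A_\infty(i))$ is compact and metrizable. By a diagonal argument, every subsequence of $\{\sigma_n\}$ therefore has a convergent subsequence.

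Suppose that $\sigma_{n_k}\to\sigma$. Lemma 5.3 shows that $\sigma\in U_\infty$. Together with (6.1), it gives

$$V_\infty^*\le V_\infty^0(\sigma)=\lim_kV_{n_k}^0(\sigma_{n_k})=\lim_kV_{n_k}^*\le V_\infty^*.$$

Thus $\sigma$ is optimal, and every subsequence of $\{V_n^*\}$ has a further subsequence converging to $V_\infty^*$. This proves (a), (b) and the first statement of (c).

For the second statement of (c), take a minimizing sequence of feasible stationary policies for $\mathcal M_n$ and extract a convergent subsequence. Apply Lemma 5.3 to the constant sequence of models $\mathcal M_n,\mathcal M_n,\dots$; its proof does not require the state space to be infinite. The limit policy is feasible and attains $V_n^*$. ∎

**Proof of Proposition 3.1.** In (a) and (c), replacing $W$ by $W+1+b'/\kappa$ allows us to assume that $W\ge1$ and that the drift inequalities hold with $b'=0$.

(a) The sets $\{W\le r\omega\}$ are finite, so Assumption 3.1(d) holds. Put $\varepsilon_N=\sup_{j>N}\omega(j)/W(j)$, which tends to $0$. For $N\ge i$,

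$$\sum_{j\in S_n,\ j>N}q_n(j|i,a)\omega(j)\le\varepsilon_N\big(\kappa+q_n^*(i)\big)W(i).$$

Stability and Assumption 3.2(b) give $\sup_nq_n^*(i)<\infty$. Hence the series defining $Q_n\omega(i,a)$ converges uniformly in $n$ and $a$. Its partial sums have the continuity and convergence properties required in Assumptions 3.1(c) and 3.2(d), so the full sum has them too. Finally, if $\sup_n\gamma_nW<\infty$, then $\sum_{j>N}\gamma_n(j)\omega(j)\le\varepsilon_N\gamma_nW$ implies $\gamma_n\omega\to\gamma_\infty\omega$.

(b) For $0<\varepsilon\le1$ define

$$B_\varepsilon=\sup_i\big(v(i)+\sqrt{\omega(i)}-\varepsilon\omega(i)\big)^+<\infty,\qquad f_\varepsilon=\varepsilon\omega+B_\varepsilon,\qquad \tilde\omega=\inf_\varepsilon f_\varepsilon .$$

Then $\tilde\omega\ge v+\sqrt\omega$ and $\tilde\omega(i)/\omega(i)\to0$. Since $Q_nf_\varepsilon\le\rho f_\varepsilon+b$,

$$\sum_{j\ne i}q_n(j|i,a)\tilde\omega(j)\le\big(\rho+|q_n(i|i,a)|\big)f_\varepsilon(i)+b .$$

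Taking the infimum over $\varepsilon$ gives $Q_n\tilde\omega\le\rho\tilde\omega+b$. So Assumption 2.1 holds for $\tilde\omega$, and part (a) applies with $(\tilde\omega,\omega)$ in place of $(\omega,W)$.

(c) On $\{W\le r\omega\}$ we have $q_\infty^*\le M'r$. ∎

## 7. Conclusion

Under Assumptions 2.1 and 3.1–3.3, convergence of the constrained optimal values and policies follows from a telescoping sum, a comparison of total masses, and Fatou's lemma. The second drift condition is needed only for the limit model. Consequently, when the weight is nondecreasing, the truncations of Section 4 require no further verification. The argument is qualitative and gives no rate of convergence.
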